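# Min-Max Multi-objective Bilevel Optimization: A Short Proof of a Corrected MORBiT Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Gu, Lu, Ram and Weng on MORBiT, a single-loop method for min-max bilevel problems with $n$ objectives. The theorem bounds three errors by $\widetilde O(\sqrt n K^{-2/5})$ after $K$ iterations. **It cannot be proved at full strength, because it is false**: with the prescribed step sizes, MORBiT fails to approach stationarity on a noiseless problem with two quadratic objectives. We give a short, self-contained proof of a corrected theorem for the same algorithm with different step sizes. The upper-level and lower-level errors keep the claimed rate $O(\sqrt nK^{-2/5})$, and the error of the simplex variable is $O(nK^{-1/5})$. The exponent $1/5$ is optimal among constant step sizes that preserve the upper-level rate.

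## 1 Introduction

Our subject is the min-max multi-objective bilevel optimization (BLO) problem
$$
\min_{x\in\mathcal X}\ \max_{i\in[n]}\ \ell_i(x),\qquad \ell_i(x)=f_i(x,y_i^\star(x)),\qquad y_i^\star(x)=\arg\min_{y\in\mathbb R^{d_i}} g_i(x,y). \tag{1}
$$
Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, the upper-level (UL) functions $\ell_i$ are weakly convex, and the lower-level (LL) functions $g_i(x,\cdot)$ are strongly convex. The problem arises when one representation, or one set of hyperparameters, must serve the worst of $n$ learning tasks.

Gu et al. (2023) proposed MORBiT for (1). Their Theorem 1, stated with explicit constants as their Theorem 2, asserts the rate $\widetilde O(\sqrt nK^{-2/5})$ for the UL variable, the LL variables and the weights on the objectives. Our contributions are these:

- **(Counterexample)** We refute that assertion. The refutation covers every way of choosing the weight vector that its stationarity measure leaves unspecified.
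- **(Short proof)** We prove a corrected theorem from one descent inequality and one contraction inequality. It recovers the first two claimed bounds in full, including the bound on the expected *maximum* LL error. No lemma from earlier convergence analyses is used.
- **(Sharpness)** We show that the loss in the exponent of the third bound is unavoidable for this algorithm.

**Paper Outline.** Section 2 reviews earlier work. Section 3 states the corrected theorem and its lemmas, and Section 4 states the lower bounds. Section 5 concludes. Appendices A and B contain the complete proofs.

## 2 Problem and Related Work

Table 1 compares the published statement with the one proved here. The three errors are defined in (3).

| | $\alpha$ | $\beta$ | $\gamma$ | $\mathcal E_x,\ \mathcal E_y$ | $\mathcal E_\lambda$ |
|---|---|---|---|---|---|
| Gu et al. (refuted) | $K^{-3/5}$ | $K^{-2/5}$ | $n^{-1/2}K^{-3/5}$ | $\sqrt nK^{-2/5}$ | $\sqrt nK^{-2/5}$ |
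| Theorem 1 below | $n^{-1/2}K^{-2/5}$ | $n^{-1/2}K^{-2/5}$ | $n^{-1}K^{-4/5}$ | $\sqrt nK^{-2/5}$ | $nK^{-1/5}$ |

*Table 1: Orders of the step sizes and error bounds.*

**Single-Objective BLO.** For $n=1$, MORBiT is the TTSA method of Hong et al. (2023), who prove the rate $K^{-2/5}$. Chen, Sun and Yin (2021) obtain $K^{-1/2}$ for unconstrained problems by taking UL and LL step sizes of the same order. STABLE (Chen et al., 2022) reaches that rate under constraints by adding a correction to the LL update. We also use step sizes of the same order, but allow constraints and leave the updates unchanged.

**Min-max Optimization.** The cycling of gradient dynamics in zero-sum games is well known (Mertikopoulos et al., 2018), and it drives our counterexample. Lin et al. (2020) obtain convergence by making the maximizing variable the fast one, whereas here it is the slow one. Ha (2026) proves lower bounds for stochastic descent-ascent in nonconvex-PŁ games by combining a slow-progress instance with a noisy one. We use the same general strategy with different instances.

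**Closely Related Work.** Chen, Xiao and Balasubramanian (2023, Section 4.1) observed that the proof of Gu et al. does not establish its bound on the expected maximum LL error, and that this affects the later steps. They analyze a different algorithm on a strongly concave regularization of (1). Ahmadi and Yazdandoost Hamedani (2024) also regularize, and use exact gradients. We know of no earlier counterexample to the theorem, and no repaired proof for MORBiT itself.

Our proof borrows several ideas. Comparing a projected stochastic step with a proximal point is due to Davis and Drusvyatskiy (2019). A quadratic coupling to a moving average appears in smoothed descent-ascent (Zhang et al., 2020), where the average is part of the algorithm. Here we average the proximal points, and only in the analysis. Separating noise from drift with a noiseless copy of a recursion is standard. The bound for the weights is the regret argument of Zinkevich (2003).

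## 3 Algorithm and Analysis

### 3.1 MORBiT Algorithm

Let $\Delta_n$ be the probability simplex, $\ell=(\ell_1,\dots,\ell_n)$ and $F(x,\lambda)=\langle\lambda,\ell(x)\rangle$. Put
$$
\overline\nabla f_i=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .
$$
Implicit differentiation gives $\nabla\ell_i(x)=\overline\nabla f_i(x,y_i^\star(x))$. Starting from fixed $x^1\in\mathcal X$, $\lambda^1\in\Delta_n$ and $y_i^1$, MORBiT performs, for $k=1,\dots,K$,
$$
y_i^{k+1}=y_i^k-\beta h_i^k,\qquad
x^{k+1}=\operatorname{proj}_{\mathcal X}(x^k-\alpha h_x^k),\qquad
\lambda^{k+1}=\operatorname{proj}_{\Delta_n}(\lambda^k+\gamma h_\lambda^k). \tag{2}
$$
The stochastic estimates $h_i^k,h_x^k,h_\lambda^k$ are described in Assumption 3. The output is $(\bar x,\bar y_i,\bar\lambda)=(x^\tau,y_i^{\tau-1},\lambda^\tau)$, where $\tau$ is independent and uniform on $\{1,\dots,K\}$ and $y_i^0:=y_i^1$.

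### 3.2 Analysis

**Assumptions.** All bounds and Lipschitz constants are uniform in $i$, $x\in\mathcal X$ and $y$.

**Assumption 1 (UL).** Each $f_i$ is continuously differentiable, and $\nabla_xf_i$, $\nabla_yf_i$ are Lipschitz in $y$. The gradients $\nabla_yf_i$ and $\nabla\ell_i$ are bounded, $|\ell_i|\le B$, and $\ell_i+\frac\mu2\|\cdot\|^2$ is convex on $\mathcal X$, where $\mu\ge0$.

**Assumption 2 (LL).** Each $g_i$ is twice continuously differentiable, with $0\prec\mu_gI\preceq\nabla^2_{yy}g_i\preceq L_gI$ and $\nabla^2_{xy}g_i$ bounded. Both of these matrices are Lipschitz in $y$.

**Assumption 3 (Estimates).** Let $\mathbb E_k$ condition on everything before iteration $k$, and let $\mathbb E_k'$ condition also on $h_1^k,\dots,h_n^k$. Then
$$
\begin{aligned}
&\mathbb E_kh_i^k=\nabla_yg_i(x^k,y_i^k), &&\mathbb E_k\|h_i^k-\mathbb E_kh_i^k\|^2\le\sigma^2(1+\|\mathbb E_kh_i^k\|^2),\\
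&\Big\|\mathbb E_k'h_x^k-\sum_i\lambda_i^k\overline\nabla f_i(x^k,y_i^{k+1})\Big\|\le b_k, &&\mathbb E_k'\|h_x^k-\mathbb E_k'h_x^k\|^2\le\sigma^2,\\
&\mathbb E_k'h_\lambda^k=\big(f_i(x^k,y_i^{k+1})\big)_{i\in[n]}, &&\mathbb E_k'\|h_\lambda^k-\mathbb E_k'h_\lambda^k\|^2\le n\sigma^2.
\end{aligned}
$$

Up to normalization of the constants, Gu et al. list all of these conditions except the last variance bound. In its place, their proofs (Appendices A.6 and A.8) use the stronger condition $\|h_\lambda^k\|^2\le nB^2$.

**Optimality and Stationarity of Solutions.** Fix $\rho>\mu$ and let
$$
\hat x_\lambda(x)=\arg\min_{z\in\mathcal X}\ F(z,\lambda)+\tfrac\rho2\|z-x\|^2 .
$$
The three errors in the published theorem are
$$
\mathcal E_x=\mathbb E\|\hat x_{\bar\lambda}(\bar x)-\bar x\|^2,\qquad
\mathcal E_y=\mathbb E\max_i\|\bar y_i-y_i^\star(\bar x)\|^2,\qquad
\mathcal E_\lambda=\max_{\lambda\in\Delta_n}\mathbb EF(\bar x,\lambda)-\mathbb EF(\bar x,\bar\lambda). \tag{3}
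$$
Gu et al. do not specify the weight in the proximal map. We take $\bar\lambda$, as the discussion after their theorem does. Our lower bounds hold for every choice.

**Theoretical Convergence Rate.** Write $e_k=\max_i\|y_i^k-y_i^\star(x^k)\|^2$ and
$$
\varepsilon=\frac1{\alpha K}+n\beta+\frac{n\gamma}{\alpha}.
$$

**Theorem 1 (Corrected MORBiT convergence).** *Under Assumptions 1–3 there are $c\in(0,1]$ and $C<\infty$, depending only on $\rho$, $e_1$ and the constants in the assumptions, with the following property. If $n\beta\le c$, $\alpha\le c\beta$, $n\gamma\le\alpha$ and $b_k^2\le\alpha$ for all $k$, then*
$$
\mathcal E_x+\mathcal E_y\le C\varepsilon,\qquad \mathcal E_\lambda\le\frac1{\gamma K}+C\sqrt\varepsilon. \tag{4}
$$
*In particular, if $\sqrt nK^{-2/5}\le1$, the step sizes $\beta=cn^{-1/2}K^{-2/5}$, $\alpha=c\beta$, $\gamma=\beta^2$ give*
$$
\mathcal E_x\le O(\sqrt nK^{-2/5}),\qquad \mathcal E_y\le O(\sqrt nK^{-2/5}),\qquad \mathcal E_\lambda\le O(nK^{-1/5}). \tag{5}
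$$

Other substitutions in (4) give an iteration complexity and a single-objective rate.

**Corollary 1.** *Let $\alpha=c\beta$, $\gamma=\beta^2$ and $b_k^2\le\alpha$. For $\delta\in(0,1]$, the choice $\beta=c\delta/n$, $K=\lceil n^2\delta^{-5/2}\rceil$ gives $\mathcal E_x+\mathcal E_y\le O(\delta)$ and $\mathcal E_\lambda\le O(\sqrt\delta)$. For $n=1$, the choice $\beta=cK^{-1/2}$ gives $\mathcal E_x+\mathcal E_y\le O(K^{-1/2})$.*

**Proof Plan for Theorem 1.** The iterates $x^k$ are noisy, so their LL solutions are hard to track directly. We track the LL solutions of a slowly moving average of proximal points instead. For a parameter $R\ge\max\{1,2\mu,\rho\}$, set $\theta=R\alpha$, $z^0=x^1$, and
$$
G_k(z)=F(z,\lambda^k)+\tfrac R2\|z-x^k\|^2,\qquad
w^k=\arg\min_{\mathcal X}G_k,\qquad
z^k=\frac{z^{k-1}+\theta w^k}{1+\theta}. \tag{6}
$$
Both $w^k$ and $z^k$ lie in $\mathcal X$ and are determined before iteration $k$. Define
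$$
s_k=\|w^k-x^k\|^2+\|z^k-x^k\|^2,\qquad
\bar s=\frac1K\sum_{k=1}^K\mathbb Es_k,\qquad
\bar e=\frac1K\sum_{k=1}^K\mathbb Ee_k .
$$
The following lemmas hold under Assumptions 1–3 whenever
$$
R\alpha\le\beta\le\min\{1/n,1/L_g\},\qquad n\gamma\le\alpha,\qquad b_k^2\le\alpha. \tag{7}
$$
In them, $C$ depends only on $e_1$ and the constants in the assumptions. In particular, **it does not depend on $R$**.

**Lemma 1 (Estimates).** *For all $i$ and $k$,*
$$
\mathbb E_k\big[\|h_i^k\|^2+\|h_x^k\|^2+\tfrac1n\|h_\lambda^k\|^2\big]\le C(1+e_k),
$$
$$
\|\mathbb E_kh_x^k-\nabla_xF(x^k,\lambda^k)\|^2+\|\mathbb E_kh_\lambda^k-\ell(x^k)\|_\infty^2\le C(e_k+\beta).
$$

**Lemma 2 (Descent).** $R^2\bar s\le C(\varepsilon+\bar e)$.

**Lemma 3 (Contraction).** $\bar e\le C(\varepsilon+\bar s+n\beta\bar e)$.

For large $R$ and small $n\beta$, the last two lemmas force $\bar e+\bar s=O(\varepsilon)$. Appendix A proves the lemmas and deduces (4).

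## 4 Lower Bounds

To cover every reading of the proximal map, we bound from below the smallest possible version of the UL error,
$$
\mathcal E_x^-=\mathbb E\min_{\lambda\in\Delta_n}\|\hat x_\lambda(\bar x)-\bar x\|^2 .
$$
An *instance* consists of a problem, a starting point and the estimates. Let $\mathcal H$ be the class of instances with $n=2$ such that:

- $f_i(x,y)=\ell_i(x)$, $g_i(x,y)=y^2/2$, $y_i^1=0$, and the LL gradients are exact;
- each $\ell_i$ is a polynomial of degree at most two with $-I\preceq\nabla^2\ell_i\preceq2I$, and $|\ell_i|,\|\nabla\ell_i\|\le4$ on $\mathcal X$;
- $h_x^k$ and $h_\lambda^k$ are unbiased with variance at most $1$.

All these instances satisfy our assumptions and those of Gu et al., with one common set of constants. Their LL iterates are identically zero, so $\beta$ plays no role. Fix any $\rho>1$.

**Theorem 2 (Failure of the published rate).**

*(a) For every $r>0$ there are an instance in $\mathcal H$ with exact estimates and a constant $\kappa>0$, both independent of $K$, such that $\mathcal E_x^-\ge\kappa$ whenever $\gamma=r\alpha$ and $K\alpha^2\le1$.*

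*(b) For any $K\ge1$ and $\alpha,\gamma\in(0,1]$, let $P=\sup_{\mathcal H}\mathcal E_x^-$ and $D=\sup_{\mathcal H}\mathcal E_\lambda$. Then, for some $c_\rho>0$ depending only on $\rho$,*
$$
P^2(P+D)\ge c_\rho/K .
$$

For large $K$, the step sizes $\alpha,\gamma$ in Theorem 2 of Gu et al. are fixed multiples of $K^{-3/5}$, determined by the common constants of $\mathcal H$. Part (a) therefore shows that their UL error need not tend to zero.

Part (b) rules out a repair by retuning. If $P\le\widetilde O(K^{-2/5})$, then $D\ge\widetilde\Omega(K^{-1/5})$, which matches the exponent in (5).

**Comparison with the Published Proof.** The corrected bound accounts for three steps that fail in the original argument.

1. Its Appendix A.9 telescopes a Moreau envelope with a fixed weight $\lambda$, while using gradients with the moving weight $\lambda^k$. The movement of the weight produces our term $n\gamma/\alpha$. Under the published step sizes this term does not vanish.
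2. Its Appendix A.8 obtains an LL distance from Lipschitz continuity and then replaces the distance by its square. Keeping the distance produces our term $\sqrt\varepsilon$.
3. Its Appendix A.7 bounds a maximum of expectations, whereas $\mathcal E_y$ is the expectation of a maximum. Lemma 3 bounds the latter, at the cost of the factor $n$ in $n\beta$.

## 5 Concluding Remarks

With corrected step sizes, MORBiT attains two of its three claimed bounds, and the third holds with exponent $1/5$ in place of $2/5$. This trade-off is sharp in $K$ for constant step sizes in $(0,1]$. We do not claim that the factor $n$ in the third bound is optimal. The lower bound does not cover varying step sizes or other algorithms.

## A Convergence Analysis of MORBiT

The constant $C$ may change from line to line. Since $\nabla_yg_i(z,y_i^\star(z))=0$, strong convexity and the bound on $\nabla^2_{xy}g_i$ give, for $x,z\in\mathcal X$,
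$$
\mu_g\|y_i^\star(z)-y_i^\star(x)\|\le\|\nabla_yg_i(x,y_i^\star(z))\|\le C\|z-x\|. \tag{8}
$$

### A.1 Proof of Lemma 1

The bound on $h_i^k$ follows from Assumption 3 and $\|\nabla_yg_i(x^k,y_i^k)\|^2\le L_g^2e_k$. Since $n\beta\le1$, it implies
$$
\mathbb E_k\max_i\|y_i^{k+1}-y_i^k\|^2\le\beta^2\sum_i\mathbb E_k\|h_i^k\|^2\le C(e_k+\beta). \tag{9}
$$
Hence $\mathbb E_k\max_i\|y_i^{k+1}-y_i^\star(x^k)\|^2\le C(e_k+\beta)$.

The function $f_i$ is Lipschitz in $y$. So is $\overline\nabla f_i$, since it is a Lipschitz term minus a product of three bounded Lipschitz factors. At $y=y_i^\star(x)$ these two maps equal $\ell_i(x)$ and $\nabla\ell_i(x)$. Assumption 3, Jensen's inequality and $b_k^2\le\beta$ therefore give
$$
\mathbb E_k\big[\|\mathbb E_k'h_x^k-\nabla_xF(x^k,\lambda^k)\|^2+\|\mathbb E_k'h_\lambda^k-\ell(x^k)\|_\infty^2\big]\le C(e_k+\beta),
$$
and with it the second assertion. The remaining moment bounds follow from this display, the variance bounds, and the boundedness of $\ell_i$ and $\nabla\ell_i$. ∎

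By Lemma 1, (8) and induction, all iterates are square integrable. So are $w^k$ and $z^k$, because $G_k(w^k)\le G_k(x^k)$ implies $\|w^k-x^k\|^2\le4B/R$. Thus every expectation below is finite.

### A.2 Proof of Lemma 2

Use the potential $V_k=G_k(z^{k-1})$, which satisfies $V_1\le B$ and $V_k\ge-B$. Projections are nonexpansive and $\|\ell(z^k)\|\le B\sqrt n$, so
$$
\begin{aligned}
V_{k+1}&\le F(z^k,\lambda^k)+B\sqrt n\,\gamma\|h_\lambda^k\|+\tfrac R2\|z^k-x^k+\alpha h_x^k\|^2\\
&=G_k(z^k)+\theta\langle h_x^k,z^k-x^k\rangle+\tfrac{\theta\alpha}2\|h_x^k\|^2+B\sqrt n\,\gamma\|h_\lambda^k\|.
\end{aligned}\tag{10}
$$
The function $G_k$ is $R/2$-strongly convex and is minimized over $\mathcal X$ at $w^k$. Its gradient at $x^k$ is $\nabla_xF(x^k,\lambda^k)$. Therefore
$$
\begin{aligned}
\langle\nabla_xF(x^k,\lambda^k),z^k-x^k\rangle
&\le G_k(z^k)-G_k(x^k)-\tfrac R4\|z^k-x^k\|^2\\
&\le G_k(z^k)-G_k(w^k)-\tfrac R4s_k .
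\end{aligned}
$$
Convexity and the definition of $z^k$ give $(1+\theta)G_k(z^k)\le V_k+\theta G_k(w^k)$. Combining these two inequalities,
$$
G_k(z^k)+\theta\langle\nabla_xF(x^k,\lambda^k),z^k-x^k\rangle\le V_k-\tfrac{\alpha R^2}4s_k. \tag{11}
$$
The bias $d_k=\mathbb E_kh_x^k-\nabla_xF(x^k,\lambda^k)$ satisfies
$$
\theta\langle d_k,z^k-x^k\rangle\le\tfrac{\alpha R^2}8s_k+2\alpha\|d_k\|^2 .
$$
Apply $\mathbb E_k$ to (10), and use this bound, (11), Lemma 1 and $\theta\le\beta$:
$$
\mathbb E_kV_{k+1}\le V_k-\tfrac{\alpha R^2}8s_k+C\alpha(e_k+\beta)+C(\alpha\beta+n\gamma)(1+e_k).
$$
Take expectations, sum over $k$ and divide by $\alpha K$. Since $\beta\le1$ and $n\gamma\le\alpha$,
$$
\tfrac{R^2}8\,\bar s\le\frac{2B}{\alpha K}+C\Big(\bar e+\beta+\frac{n\gamma}\alpha\Big)\le C(\varepsilon+\bar e).\qquad∎
$$

### A.3 Proof of Lemma 3

Let $q=1-\mu_g\beta$. The map $T_i^k(y)=y-\beta\nabla_yg_i(x^k,y)$ is $q$-Lipschitz, because its Jacobian lies between $0$ and $qI$. Define noiseless copies of the LL iterates by $\tilde y_i^1=y_i^1$ and $\tilde y_i^{k+1}=T_i^k(\tilde y_i^k)$. Put
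$$
N_k=\sum_i\|y_i^k-\tilde y_i^k\|^2,\qquad M_k=\max_i\|\tilde y_i^k-y_i^\star(z^{k-1})\| .
$$
By (6), $\|z^k-z^{k-1}\|=\theta\|w^k-z^k\|\le\beta\sqrt{2s_k}$. In particular $\|z^{k-1}-x^k\|^2\le Cs_k$, so (8) and the triangle inequality give
$$
e_k\le C(N_k+M_k^2+s_k). \tag{12}
$$

The difference $y_i^{k+1}-T_i^k(y_i^k)=-\beta(h_i^k-\mathbb E_kh_i^k)$ has conditional mean zero. By Lemma 1,
$$
\mathbb E_kN_{k+1}\le qN_k+Cn\beta^2(1+e_k). \tag{13}
$$
By (8), the map $T_i^k$ moves $y_i^\star(z^k)$ by at most $C\beta\|z^k-x^k\|$, and $y_i^\star$ is Lipschitz. Thus, on every sample path,
$$
M_{k+1}\le q\big(M_k+C\|z^k-z^{k-1}\|\big)+C\beta\|z^k-x^k\|\le qM_k+(1-q)C\sqrt{s_k}.
$$
Convexity of the square yields $M_{k+1}^2\le qM_k^2+C\beta s_k$. Add this to (13), take expectations and sum over $k$. Since $N_1+M_1^2=e_1$,
$$
\frac{\mu_g}K\sum_{k=1}^K\mathbb E[N_k+M_k^2]\le\frac{e_1}{\beta K}+C\bar s+Cn\beta(1+\bar e).
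$$
Now use (12) and $\alpha\le\beta$. ∎

### A.4 Proof of Theorem 1

Lemmas 2 and 3 give
$$
\bar e\le C_0\varepsilon+C_0(R^{-2}+n\beta)\bar e,
$$
with $C_0$ independent of $R$. Fix $R\ge\max\{1,2\mu,\rho\}$, and then $c\le\min\{1/R,1/L_g\}$, so that $C_0(R^{-2}+c)\le\frac12$. The hypotheses of the theorem now imply (7), and we obtain
$$
\bar e+\bar s\le C\varepsilon .
$$
From here on $R$ is a constant, and $C$ may depend on it.

**LL variables.** By (9), $\mathcal E_y\le C(\bar e+\beta)\le C\varepsilon$.

**UL variable.** Write $x=x^k$, $w=w^k$ and $\hat x=\hat x_{\lambda^k}(x^k)$. The optimality conditions for $\hat x$ and $w$ give
$$
\langle\nabla_xF(\hat x,\lambda^k)+\rho(\hat x-x),\,w-\hat x\rangle\ge0,\qquad
\langle\nabla_xF(w,\lambda^k)+R(w-x),\,\hat x-w\rangle\ge0 .
$$
Adding them and using weak convexity,
$$
(\rho-\mu)\|\hat x-w\|^2\le(R-\rho)\langle w-x,\hat x-w\rangle .
$$
Hence $\|\hat x-x\|\le\frac{R-\mu}{\rho-\mu}\|w-x\|$, and $\mathcal E_x\le C\bar s\le C\varepsilon$.

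**Simplex variable.** For fixed $\lambda\in\Delta_n$, nonexpansiveness gives
$$
2\gamma\langle h_\lambda^k,\lambda-\lambda^k\rangle\le\|\lambda-\lambda^k\|^2-\|\lambda-\lambda^{k+1}\|^2+\gamma^2\|h_\lambda^k\|^2 .
$$
Take expectations and sum. Since $\|\lambda-\lambda^1\|^2\le2$ and $\|\lambda-\lambda^k\|_1\le2$, Lemma 1 and Jensen's inequality yield
$$
\mathcal E_\lambda\le\frac1{\gamma K}+Cn\gamma(1+\bar e)+C\sqrt{\bar e+\beta}.
$$
We have $\varepsilon\le3/\alpha$ and $n\gamma/\alpha\le\min\{1,\varepsilon\}$. So the middle term is at most $Cn\gamma/\alpha\le C\sqrt\varepsilon$, which proves (4).

Finally, the step sizes for (5) satisfy $n\beta\le c$ and $n\gamma=n\beta^2\le\alpha$. They give
$$
\varepsilon=c^{-2}\sqrt nK^{-3/5}+(1+c)\sqrt nK^{-2/5},\qquad \frac1{\gamma K}=c^{-2}nK^{-1/5}.\qquad∎
$$

## B Proofs of the Lower Bounds

For $n=2$, put $u=\lambda_1-\lambda_2$. The simplex update in (2) becomes
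$$
u^{k+1}=\operatorname{proj}_{[-1,1]}\big(u^k+\gamma(h_{\lambda,1}^k-h_{\lambda,2}^k)\big).
$$

### B.1 A Rotating Instance

**Lemma 4.** *For any $a,b\in(0,1]$ there is an instance in $\mathcal H$ with exact estimates such that, whenever $3\alpha a^2=4\gamma b^2$ and $K\alpha^2a^2\le1$,*
$$
\mathcal E_x^-\ge\frac{\min\{a,b\}^2}{256(\rho+2)^2}.
$$

*Proof.* On $\mathcal X=[-1,1]^2$, with coordinates $x=(p,t)$, take
$$
\ell_{1,2}(p,t)=a\big(\tfrac14p^2-pt+\tfrac12t^2\big)\pm bp .
$$
These functions meet the bounds defining $\mathcal H$. Put $\eta=a\alpha$ and $v=bu/a$. As long as no projection is active, one iteration multiplies $(p,t,v)^\top$ by $I+\eta J$, where
$$
J=\begin{pmatrix}-\frac12&1&-1\\ 1&-1&0\\ \frac32&0&0\end{pmatrix}.
$$
This matrix has a purely imaginary eigenvalue:
$$
J\xi=\mathrm i\,\xi\qquad\text{for}\qquad \xi=\big(1-\mathrm i,\ -\mathrm i,\ -\tfrac32(1+\mathrm i)\big)^\top .
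$$
Start at $\delta\operatorname{Re}\xi$, where $\delta=\frac18\min\{1,b/a\}$. The unprojected trajectory is
$$
(p^k,t^k,v^k)^\top=\delta\operatorname{Re}\big[(1+\mathrm i\eta)^{k-1}\xi\big].
$$
Since $K\eta^2\le1$, its coordinates have absolute value at most $\delta\sqrt e\cdot3/\sqrt2<4\delta$ for $k\le K+1$. Thus $|p^k|,|t^k|,|u^k|\le\frac12$. No projection is ever active, so this is the trajectory of MORBiT.

With $\phi=\arctan\eta$, we have $|p^k-t^k|\ge\delta|\cos((k-1)\phi)|$. Moreover,
$$
\sum_{j=0}^{K-1}\cos^2(j\phi)=\frac K2+\frac14+\frac{\sin((2K-1)\phi)}{4\sin\phi}\ge\frac K4 .
$$
Indeed, the sine quotient can be negative only if $(2K-1)\phi>\pi$, and then $\sin\phi\ge2\phi/\pi>1/K$. Consequently $\mathbb E|p^\tau-t^\tau|^2\ge\delta^2/4$.

Now let $x=(p,t)\in[-\frac12,\frac12]^2$, let $\lambda\in\Delta_n$ be arbitrary, and write $\hat x=\hat x_\lambda(x)$. If $\hat x$ is interior, then $\nabla_xF(\hat x,\lambda)=\rho(x-\hat x)$. Since $\nabla_xF(\cdot,\lambda)$ is $2$-Lipschitz,
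$$
(\rho+2)\|\hat x-x\|\ge|\partial_tF(x,\lambda)|=a|p-t| .
$$
If $\hat x$ is on the boundary, then $\|\hat x-x\|\ge\frac12$, and the same inequality holds because $a|p-t|\le1$. Squaring and averaging along the trajectory gives $\mathcal E_x^-\ge a^2\delta^2/(4(\rho+2)^2)$, as claimed. ∎

### B.2 Proof of Theorem 2

For (a), choose $a,b\in(0,1]$ with $3a^2=4rb^2$ and apply Lemma 4.

For (b), let $\gtrsim$ hide positive constants depending only on $\rho$. Four scalar instances show that neither step size can be too small or too large. Estimates not specified below are exact.

1. *Small $\alpha$.* Let $m=\min\{1,(\alpha K)^{-1/2}\}$, $\mathcal X=[-1/m,1/m]$, $\ell_1=\ell_2=mx$ and $x^1=1/m$. Then $x^k\ge1/m-K\alpha m\ge0$ for $k\le K$. Hence $|\hat x_\lambda(x^k)-x^k|=m/\rho$, and $P\gtrsim\min\{1,1/(\alpha K)\}$.

2. *Large $\alpha$.* Let $\mathcal X=[-1,1]$, $\ell_1=\ell_2=\frac12|x|^2$, $x^1=1$, and $h_x^k=x^k\pm1$ with independent fair signs. Then $x^{k+1}=(1-\alpha)x^k\mp\alpha\in\mathcal X$, so $\mathbb E|x^{k+1}|^2=(1-\alpha)^2\mathbb E|x^k|^2+\alpha^2$. By induction, $\mathbb E|x^k|^2\ge\alpha/2$. Since $|\hat x_\lambda(x)-x|=|x|/(1+\rho)$, we get $P\gtrsim\alpha$.

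3. *Small $\gamma$.* Let $\ell_1\equiv m=\min\{1,1/(\gamma K)\}$, $\ell_2\equiv0$ and $u^1=-1$. Then $u^k\le0$ for $k\le K$, so $D\ge m\,\mathbb E(1-u^\tau)/2\ge m/2$.

4. *Large $\gamma$.* Let $\ell_1\equiv\gamma/6$, $\ell_2\equiv0$ and $u^1=-1$. Independently at each step, let $h_{\lambda,1}^k$ equal $2/\gamma$ with probability $\gamma^2/6$, equal $-2/\gamma$ with probability $\gamma^2/12$, and vanish otherwise. Its mean is $\gamma/6$ and its second moment is $1$. Each nonzero value resets $u$ to the corresponding endpoint. Thus $\pi_k=\Pr(u^k=-1)$ obeys $\pi_{k+1}=(1-\gamma^2/4)\pi_k+\gamma^2/12$. It follows that $\pi_k\ge1/3$ and $D\ge\gamma/18$.

Set $A=\max\{\alpha,1/(\alpha K)\}$ and $\Gamma=\max\{\gamma,1/(\gamma K)\}$. The four instances give
$$
P\gtrsim\min\{1,A\}\ge K^{-1/2},\qquad D\gtrsim\min\{1,\Gamma\}.
$$
If $A\ge1$ or $\Gamma\ge1$, then $P+D\gtrsim1$ and (b) follows.

Otherwise $P\gtrsim A$ and $D\gtrsim\Gamma$. Define $a,b\in(0,1]$ by
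$$
3\alpha a^2=4\gamma b^2=\min\{\alpha,\gamma,1/(\alpha K)\}.
$$
Then $K\alpha^2a^2\le1$, and Lemma 4 gives
$$
P\gtrsim\min\Big\{\frac\gamma\alpha,\ \frac\alpha\gamma,\ \frac1{K\alpha^2},\ \frac1{K\alpha\gamma}\Big\}\ge\frac1{KA(A+\Gamma)}\gtrsim\frac1{KP(P+D)} .
$$
This proves (b). ∎
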